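\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bbd}{\mathbf{D}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Sharp Block Isometry Bound for\\ Multilevel Unions of Subspaces and Nonlinear Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
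\maketitle

\begin{abstract}
A signal lying in a sum of $k$ out of $m$ subspaces can be recovered from linear samples by mixed $\ell_2/\ell_1$ minimization if the block restricted isometry constant is small. Eldar and Mishali proved this for $\delta_{2k}<\sqrt2-1$, and the sharp bound for that program is now known to be $1/\sqrt2$. We prove that efficient and robust recovery under $\delta_{2k}<1/\sqrt2$ holds in a much larger setting. The subspaces may be divided into any number of levels, each with its own sparsity budget. The samples may be nonlinear, entering only through a differentiable, possibly nonconvex, loss with the block restricted isometry property. For each of these two extensions, the best earlier dimension-free bound of order $2k$ known to us is $1/3$. More generally, we obtain the bound $\delta_{tk}<\sqrt{1-1/t}$ for every $t\ge2$. The algorithm evaluates the loss and its gradient only at block-sparse points, converges geometrically, and does not need the noise level. No fixed convex penalty has a comparable guarantee. Finally, we show that the bound is optimal for general losses: above it, every algorithm needs exponentially many evaluations.
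\end{abstract}

\section{Introduction}

Reconstruction from a small number of samples depends on prior knowledge of the signal. A flexible way to express such knowledge is to require that the signal belong to a union of subspaces \cite{LD08}. Eldar and Mishali \cite{EM09} identified a large class of unions for which reconstruction is tractable, namely sums of $k$ out of $m$ given subspaces. The coefficient vector of such a signal has $k$ nonzero blocks. Extending an argument of Cand\`es \cite{C08}, they proved that a mixed $\ell_2/\ell_1$ program recovers it, exactly and stably, when the measurement matrix has the block restricted isometry property (RIP) with $\delta_{2k}<\sqrt2-1$.

The constant has since been settled for this program. Cai and Zhang \cite{CZ14} proved for scalar blocks that $\delta_{tk}<\sqrt{1-1/t}$ suffices when $t\ge4/3$, and Chen and Li \cite{CL16} proved the block version. At order $2k$ the bound is $1/\sqrt2$. The examples in \cite{DG09,CZ14,CL16} show that the program can fail above these values. The same thresholds have recently been studied for global minimizers of a rank- or sparsity-restricted LASSO \cite{Z26}. All of these results concern one sparsity budget and linear samples. Much less is known when either assumption is dropped.

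Consider first several budgets. When the subspaces are grouped by scale or frequency band, it is natural to prescribe the number of active subspaces in each group. This is sparsity in levels \cite{AHPR17}. Guarantees for norm minimization then deteriorate with the number $J$ of levels \cite{BH17}. With suitable weights, Traonmilin and Gribonval \cite{TG18} obtain $\delta_{2k}<1/\sqrt{J+2}$. Iterated projections avoid the dependence on $J$, at the price of a smaller constant or a higher order \cite{BCDH10,B11,ABK21}. At order $2k$, the best bound we know is $1/3$. It follows from the argument of Garg and Khandekar \cite{GK09}, which needs only an exact projection onto the model.

Nonlinear samples are commonly treated by minimizing a loss whose curvature is controlled on sparse vectors \cite{BRB13}; see \cite{CM26} for recent work on nonlinear observations. The proofs for norm minimization do not carry over, since they involve dense vectors, at which the loss is uncontrolled. For general losses, the best bound of order $2k$ we know is again $1/3$, corresponding to a restricted condition number of $2$ \cite{AS20}.

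In this paper we remove both assumptions without any loss in the constant. Our main result is a polynomial-time method that succeeds under $\delta_{tk}<\sqrt{1-1/t}$, for every $t\ge2$, every number of levels, all block lengths, and every differentiable loss. For one level and linear samples this is the bound of \cite{CZ14,CL16}, reached by a different algorithm. For the two extensions above it raises $1/3$ to $1/\sqrt2$. We also prove that for general losses no efficient method can do better.

The main tool is a separation inequality. From an arbitrary point $\bz$ we form a block-sparse trial point and evaluate the gradient there. We then add an explicit correction, computed from the sorted block norms of the gradient. Either the trial point is already accurate, or the corrected gradient gives a direction from $\bz$ towards the signal. The inequality is quadratic, so it can be summed over levels at no cost.

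Several ingredients are borrowed. Separating the large blocks from the rest at a threshold comes from \cite{CZ14}. The outer iteration is a restarted relaxation method \cite{MS54}. Our lower bound uses the extremal vector of \cite{DG09,CZ14}, hidden from the algorithm in the manner of \cite{FMV11}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:stab} defines the block RIP for a loss and explains why convex penalties are inadequate. The separation inequality is proved in Section~\ref{sec:sep}, and the recovery theorem in Section~\ref{sec:alg}. Section~\ref{sec:lower} establishes optimality.

Vectors and matrices are written in boldface, and $\|\cdot\|$ is the Euclidean norm. A vector $\bc\in\RR^N$ consists of $m$ blocks $\bc[i]$ of arbitrary lengths $d_i$. Its support is the set of indices of its nonzero blocks. For a set $R$ of block indices, $\bc_R$ agrees with $\bc$ on $R$ and vanishes elsewhere. We write $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. All scalars are real.

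\section{Multilevel Unions of Subspaces}\label{sec:model}

\subsection{Signal Model}

Fix a basis in each of $m$ subspaces of dimensions $d_1,\dots,d_m$. As in \cite{EM09}, a signal in their sum is represented by a coefficient vector $\bc\in\RR^N$ with one block per subspace. Partition $\{1,\dots,m\}$ into levels $I_1,\dots,I_J$, and fix integer budgets $1\le k_j\le|I_j|$. We call $\bc$ a \emph{model vector} if its support has at most $k_j$ elements in $I_j$ for every $j$. The model of \cite{EM09} is the case $J=1$.

\subsection{Sampling Model}

The samples enter through a differentiable loss $f:\RR^N\to\RR$. For linear samples $\by=\bbd\bc+\bn$ with noise $\bn$, we take
\begin{equation}\label{eq:ls}
f(\bv)=\tfrac12\|\by-\bbd\bv\|^2.
\end{equation}
For nonlinear samples $\by=F(\bc)+\bn$, one may take $\frac12\|\by-F(\bv)\|^2$ or a negative log-likelihood. The gradient $\nabla f(\bc)$ measures the effect of the noise. For the two squared losses it vanishes when $\bn=\bo$.

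\subsection{Problem Formulation and Main Results}

We address two questions:
\begin{enumerate}
\item Under which isometry bound can a model vector $\bc$ be found efficiently, with error proportional to the size of $\nabla f(\bc)$?
\item Can any other algorithm tolerate a larger bound?
\end{enumerate}
For $t\ge2$, put
\[
\theta=\sqrt{1-1/t}.
\]
Theorem~\ref{thm:main} shows that $\delta_{tk}<\theta$ suffices. Theorem~\ref{thm:lower} shows that $\theta$ cannot be increased for algorithms that access $f$ through its values and gradients.

\section{Uniqueness and Stability}\label{sec:stab}

\subsection{Block RIP for a Loss}

A set $R$ of block indices is \emph{admissible} if $|R\cap I_j|\le\lceil tk_j\rceil$ for every $j$.

\begin{definition}
The loss $f$ has the block RIP of order $tk$ with constant $\delta\in(0,1)$, written $\delta_{tk}\le\delta$, if
\begin{equation}\label{eq:rip}
\frac{1-\delta}{2}\|\bv-\bw\|^2\le f(\bv)-f(\bw)-\inner{\nabla f(\bw)}{\bv-\bw}\le\frac{1+\delta}{2}\|\bv-\bw\|^2
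\end{equation}
whenever $\bv$ and $\bw$ are supported in a common admissible set.
\end{definition}

For the loss (\ref{eq:ls}), this says that $(1-\delta)\|\bv\|^2\le\|\bbd\bv\|^2\le(1+\delta)\|\bv\|^2$ for all $\bv$ with admissible support. It is the block RIP of \cite{EM09} when $J=1$, and the RIP in levels of \cite{BH17} when the blocks are scalars. For general $f$ it is restricted strong convexity and smoothness. Nothing is assumed at vectors whose support is not admissible.

For a model vector $\bc$, define the noise level
\begin{equation}\label{eq:eps}
\epsilon=\max_{R\ \mathrm{admissible}}\|\nabla f(\bc)_R\|.
\end{equation}
We will use two standard consequences of (\ref{eq:rip}).

\begin{proposition}\label{prop:basic}
Suppose that $\delta_{tk}\le\delta$.
\begin{enumerate}
\item If $\bv,\bw$ are supported in an admissible set $R$, then
\begin{equation}\label{eq:grad}
\|(\nabla f(\bv)-\nabla f(\bw))_R-(\bv-\bw)\|\le\delta\|\bv-\bw\|.
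\end{equation}
\item Let $\bc$ be a model vector, and let each of $\bw,\bw'$ have at most $\lceil tk_j\rceil-k_j$ nonzero blocks in level $j$, for all $j$. If $f(\bw')\le f(\bw)$, then
\begin{equation}\label{eq:compare}
\|\bw'-\bc\|\le\sqrt{\frac{1+\delta}{1-\delta}}\,\|\bw-\bc\|+\frac{2\epsilon}{1-\delta}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
On the vectors supported in $R$, the function $f-\frac{1-\delta}2\|\cdot\|^2$ is convex and $2\delta$-smooth. By co-coercivity \cite[Theorem 2.1.5]{N04}, the difference $\bx$ of its gradients at $\bv$ and $\bw$ satisfies $\|\bx\|^2\le2\delta\inner{\bx}{\bv-\bw}$. Equivalently, $\|\bx-\delta(\bv-\bw)\|\le\delta\|\bv-\bw\|$, which is (\ref{eq:grad}).

For the second claim, let $E=\|\bw-\bc\|$, $E'=\|\bw'-\bc\|$ and $\kappa=(1+\delta)/(1-\delta)$. Expanding $f$ about $\bc$ with (\ref{eq:rip}) gives
\[
E'^2-\kappa E^2\le\frac{2\epsilon}{1-\delta}(E'+E)\le\frac{2\epsilon}{1-\delta}(E'+\sqrt\kappa E).
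\]
Factoring the left-hand side proves (\ref{eq:compare}).
\end{IEEEproof}

Since $t\ge2$, (\ref{eq:grad}) implies that at most one model vector satisfies $\nabla f(\bc)=\bo$.

\subsection{Limitation of Convex Penalties}

One might hope to handle levels by replacing the mixed norm with a better convex function. This is impossible even for noise-free linear samples. The following observation complements the results for norms in \cite{BH17,TG18} and the study of optimal penalties in \cite{TGV24}.

\begin{proposition}\label{prop:convex}
For every $t\ge2$ and $\delta\in(0,1)$ there is a multilevel model for which no convex $\rho:\RR^N\to\RR$ has the following property: for every $\bbd$ with $\delta_{tk}\le\delta$, every model vector $\bc$ is the unique minimizer of $\rho$ on $\{\bv:\bbd\bv=\bbd\bc\}$.
\end{proposition}

\begin{IEEEproof}
Take $J=\ell^2$ levels, each with $\ell\ge2$ scalar blocks and budget $1$. Suppose that $\rho$ has the property. The property is preserved by sums, and by permutations that map levels onto levels. We may therefore assume that $\rho$ is invariant under these permutations.

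Let $\bc$ have a single entry $1$ in each level but the last. With probability $1-1/J$, move a uniformly chosen one of these entries to a uniformly chosen position in the last level. The mean $\bv$ of the result satisfies $\rho(\bv)\le\rho(\bc)$.

The vector $\bh=\bc-\bv$ has $J-1$ entries equal to $1/J$, and $\ell$ entries equal to $-(1-1/J)/\ell$ in the last level. Thus $\|\bh\|^2\ge1/(2\ell)$, while $\|\bh_R\|^2\le(t+2)/\ell^2$ for admissible $R$. If the rows of $\bbd$ are an orthonormal basis of $\bh^\perp$, then $\bbd\bv=\bbd\bc$ and $\delta_{tk}\le2(t+2)/\ell$. For large $\ell$ this is a contradiction.
\end{IEEEproof}

\section{Separation Within One Level}\label{sec:sep}

In this section there is one level with budget $k$, and $tk$ is an integer. We put $s=t-1\ge1$. By appending zero blocks to all vectors, we may assume that there are more than $tk$ blocks. No loss function is involved yet.

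\subsection{The Trial Point}

Let $\bz$ be any vector. Let $\tau_1$ be its $(sk+1)$th largest block norm. Let $\tau_2$ be the largest $\tau\ge0$ for which
\[
\sum_i\big(\|\bz[i]\|\wedge\tau\big)\ge(t+\tfrac12)k\tau .
\]
Equality holds at $\tau_2$. Set $\tau=\max(\tau_1,\tau_2)$. If $\tau_2>\tau_1$, let $H$ consist of the blocks of norm greater than $\tau$. Otherwise, let $H$ consist of $sk$ blocks of largest norm. The \emph{trial point} is
\[
\bw=\bz_H.
\]
In both cases $h=|H|\le sk$. Blocks in $H$ have norm at least $\tau$, and all others have norm at most $\tau$. If $\tau=0$, then $\bw=\bz$. If $\tau>0$, define
\[
a_i=\|\bz[i]\|\wedge\tau,\qquad \eta=\frac hk,\qquad Z=\frac1{k\tau}\sum_ia_i.
\]
By construction, at least one of the following holds:
\begin{equation}\label{eq:cases}
\text{(A)}\quad \eta=s,\ \ s\le Z\le t+\tfrac12;\qquad\qquad
\text{(B)}\quad 0\le\eta\le s,\ \ Z=t+\tfrac12.
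\end{equation}

\subsection{A Weight Function}

The correction to the gradient will be a weighted sum of its sorted block norms. The weights are increments of a function $\Psi$ on $[\eta,t]$. If $Z\le t$, in which case $\eta=s$, let
\begin{equation}\label{eq:psi1}
\Psi(x)=1-\frac{s}{x\wedge Z}.
\end{equation}
If $Z>t$, let
\begin{equation}\label{eq:psi2}
\Psi(x)=\frac{\lambda(x-\eta)+\beta(x-s)_+(t-x)}{Z},\qquad
\lambda=\frac{Z-\eta}{t-\eta},\quad \beta=\Big(\frac2{t-\eta}-1\Big)_+ .
\end{equation}

\begin{proposition}\label{prop:weights}
Under (\ref{eq:cases}), $\Psi$ is nondecreasing, $\Psi(\eta)=0$ and $\Psi(t)\le1$. Moreover,
\begin{align}
(Z-x)\Psi(x\wedge s)+x\Psi(x\wedge t)&\ge x-\eta\qquad(\eta\le x\le Z),\label{eq:w1}\\
t\int_\eta^t\Psi'(x)^2\,dx&\le1-\frac\eta{Z^2}.\label{eq:w2}
\end{align}
\end{proposition}

\begin{IEEEproof}
The first three assertions are immediate, since $\lambda\ge1\ge\beta\ge0$ in (\ref{eq:psi2}).

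\emph{Part I: $Z\le t$.}
Here (\ref{eq:w1}) is an equality. With $y=s/Z^2\ge s/t^2$,
\[
\int_s^t\Psi'^2=\int_s^Z\frac{s^2}{x^4}\,dx\le\int_s^Z\frac{s}{x^3}\,dx=\frac12\Big(\frac1s-y\Big).
\]
It remains to show that $1-y-\frac t2(\frac1s-y)\ge0$. This expression is nondecreasing in $y$ because $t\ge2$. At $y=s/t^2$ it equals $(2s^3-s-1)/(2st^2)\ge0$.

\emph{Part II: inequality (\ref{eq:w1}) for $Z>t$.}
For $x\le s$, the left-hand side is $\lambda(x-\eta)\ge x-\eta$. On $[t,Z]$ both sides are affine, and they agree at $x=Z$. It therefore suffices to treat $x=s+y$ with $0\le y\le1$. After multiplication by $Z$, the inequality reads
\begin{equation}\label{eq:mid}
Z(\lambda-1)(s-\eta)+y\big[(s+y)(\lambda+\beta(1-y))-Z\big]\ge0.
\end{equation}

In case (A) we have $\beta=1$ and $Z=s+\lambda$, and the first term vanishes. The expression in square brackets is concave in $y$. Its values at $y=0$ and $y=1$ are $(s-1)\lambda$ and $s(\lambda-1)$, both nonnegative.

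In case (B), put $\xi=1/(t-\eta)\in(0,1]$. Then
\[
Z=s+\tfrac32,\qquad\lambda=1+\tfrac\xi2,\qquad(\lambda-1)(s-\eta)=\tfrac{1-\xi}2,\qquad\beta=(2\xi-1)_+.
\]
The left-hand side of (\ref{eq:mid}) is thus affine in $\xi$ on $[0,\frac12]$ and on $[\frac12,1]$. On the first interval its slope is $(y(s+y)-Z)/2<0$. We need only check $\xi=1$ and $\xi=\frac12$. The former belongs to case (A). At the latter, the value is
\[
\frac{s(1+y)}4+\frac38-\frac32y+\frac54y^2\ \ge\ \frac58-\frac54y(1-y)>0.
\]

\emph{Part III: inequality (\ref{eq:w2}) for $Z>t$.}
The derivative of $(x-s)(t-x)$ has mean $0$ and mean square $1/3$ on $[s,t]$. Hence (\ref{eq:w2}) is equivalent to
\begin{equation}\label{eq:energy}
\lambda^2(t-\eta)+\frac{\beta^2}3\le\frac{Z^2-\eta}t.
\end{equation}
In case (A) we have $1\le\lambda\le\frac32$, and
\[
\frac{(s+\lambda)^2-s}{t}=\lambda+\frac{\lambda^2}2+\frac{(s-1)(2s+2\lambda-\lambda^2)}{2t}\ge\lambda+\frac{\lambda^2}2\ge\lambda^2+\frac13,
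\]
where the last step is $(\lambda-1)^2\le\frac13$. In case (B),
\[
\frac{Z^2-\eta}t-\lambda^2(t-\eta)=\eta\Big(1-\frac1t-\frac\xi{4t}\Big)\ge\frac{3\eta}8.
\]
We have $\beta\le1$, and $\beta\le\eta/(2-\eta)\le\eta$ when $\eta\le1$. Thus $\beta^2\le\eta$, and (\ref{eq:energy}) follows.
\end{IEEEproof}

\subsection{The Search Direction}

Let $\br$ be any vector; in Section~\ref{sec:alg} it will be the negative gradient at the trial point. The \emph{search direction} is $\bg=\br-\bp$, where the correction $\bp$ is defined as follows.

If $\tau=0$, then $\bp=\bo$. Otherwise, number the blocks so that $H=\{1,\dots,h\}$ and so that the numbers $u_i=\|\br[i]\|$, $i>h$, are nonincreasing. Define vectors $\bpsi$ and $\bv_i$, one for each block $i$, with entries indexed by $h<j\le tk$:
\[
\bpsi(j)=\Psi\Big(\frac jk\Big)-\Psi\Big(\frac{j-1}k\Big),\qquad
\bv_i(j)=\begin{cases}u_j,&j\le sk,\\ u_{\max(i,j)},&j>sk.\end{cases}
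\]
Finally, set
\begin{equation}\label{eq:p}
b_i=\inner{\bpsi}{\bv_i}+\frac{\eta\tau}{tZ},\qquad
\bp[i]=\frac{\bz[i]}{\|\bz[i]\|}\cdot\begin{cases}b_i-\tau/t,&i\le h,\\ b_i,&i>h,\end{cases}
\end{equation}
with $\bp[i]=\bo$ if $\bz[i]=\bo$. The entries of $\bpsi$ are nonnegative with sum at most $1$, and $\eta\le Z$. Consequently $b_i\ge0$ and
\begin{equation}\label{eq:psize}
\|\bp[i]\|\le\max_j\|\br[j]\|+\tau/2.
\end{equation}

\begin{proposition}\label{prop:sep}
Let $\bz$ and $\br$ be arbitrary. For every $\bc$ with at most $k$ nonzero blocks there is a set $R$ of at most $tk$ blocks, containing the supports of $\bc$ and $\bw$, such that
\begin{equation}\label{eq:sep}
2\inner{\bg}{\bc-\bz}\ge\Big(1-\frac1t\Big)\|\bc-\bw\|^2-\|\br_R-(\bc-\bw)\|^2.
\end{equation}
\end{proposition}

The set $R$ depends on the unknown $\bc$, but it is used only in the analysis. The vectors $\bw$ and $\bg$ are computed from $\bz$ and $\br$ alone.

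\begin{IEEEproof}
Let $S$ be the support of $\bc$, and put $\be=\bc-\bw$. For any $R\supseteq S\cup H$, the left-hand side of (\ref{eq:sep}) minus the right-hand side equals
\begin{equation}\label{eq:V}
V=\|\br_R\|^2+\frac1t\|\be\|^2-2\inner{\bp}{\be}+2\inner{\bp-\br}{\bz-\bw}.
\end{equation}
If $\tau=0$, then $\bp=\bz-\bw=\bo$, and we take $R=S\cup H$. Assume that $\tau>0$. Let $R$ consist of $S$ and the $tk-|S|$ smallest indices outside $S$. This set contains $\{1,\dots,sk\}$, and hence $H$. We first reduce the claim $V\ge0$ to two scalar estimates, and then prove them.

\emph{Part I: reduction to block norms.}
Consider the contribution of block $i$ to $\frac1t\|\be\|^2-2\inner{\bp}{\be}$. For $i\in S$, completing the square shows that it is at least $-t\|\bp[i]\|^2$. This bound is at least $-tb_i^2$ if $i\notin H$, and equals $-tb_i^2+2\tau b_i-\tau^2/t$ if $i\in H$. For $i\in H\setminus S$ we have $\be[i]=-\bz[i]$. With $x=\|\bz[i]\|\ge\tau$, the contribution is
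\[
\frac{(x-\tau)^2}t+2xb_i-\frac{\tau^2}t\ge2\tau b_i-\frac{\tau^2}t.
\]
All other blocks contribute zero.

The last term of (\ref{eq:V}) is at least $2\sum_{i>h}a_i(b_i-u_i)$. Since $a_i=\tau$ on $H$,
\begin{equation}\label{eq:V2}
V\ge\Big(\|\br_R\|^2-t\sum_{i\in S}b_i^2\Big)+2\Big(\sum_ia_ib_i-\sum_{i>h}a_iu_i\Big)-\frac{h\tau^2}t.
\end{equation}

\emph{Part II: the first bracket is at least $-h\tau^2/t$.}
We claim that
\begin{equation}\label{eq:cover}
\frac1k\sum_{i\in S}\|\bv_i\|^2\le\sum_{j\in R,\ j>h}u_j^2.
\end{equation}
Both sides are linear in the nonnegative, nonincreasing sequence $(u_j^2)_{j>h}$. It suffices to consider the sequence that equals $1$ up to some index $\ell>h$ and $0$ afterwards. Let $\nu=|S\cap\{1,\dots,\ell\}|\le k$. The left-hand side of (\ref{eq:cover}) is then at most
\[
(\ell\wedge sk)-h+\frac\nu k\big((\ell-sk)_+\wedge k\big)\le\big(\ell\wedge(sk+\nu)\big)-h.
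\]
The right-hand side equals $\big(\ell\wedge(tk-|S|+\nu)\big)-h$, which is no smaller. This proves (\ref{eq:cover}).

By Cauchy--Schwarz, $k\|\bpsi\|^2\le\int\Psi'^2$. Thus (\ref{eq:w2}) gives $tk\|\bpsi\|^2+\eta/Z^2\le1$. Applying Cauchy--Schwarz to (\ref{eq:p}),
\[
b_i^2\le\Big(tk\|\bpsi\|^2+\frac\eta{Z^2}\Big)\Big(\frac{\|\bv_i\|^2}{tk}+\frac{\eta\tau^2}{t^2}\Big)\le\frac{\|\bv_i\|^2}{tk}+\frac{\eta\tau^2}{t^2}.
\]
Summing over $S$ and using (\ref{eq:cover}) yields $t\sum_{i\in S}b_i^2\le\|\br_R\|^2+h\tau^2/t$.

\emph{Part III: the second bracket is at least $h\tau^2/t$.}
Since $\sum_ia_i=k\tau Z$, the constant term of $b_i$ contributes exactly $h\tau^2/t$. It remains to show that
\begin{equation}\label{eq:major}
\sum_ia_i\inner{\bpsi}{\bv_i}\ge\sum_{i>h}a_iu_i.
\end{equation}
This inequality is linear in $(u_j)$, so we may again take $u_j=1$ for $h<j\le\ell$ and $u_j=0$ afterwards. Then $\inner{\bpsi}{\bv_i}$ equals $\Psi(\frac\ell k\wedge t)$ for $i\le\ell$, and $\Psi(\frac\ell k\wedge s)$ for $i>\ell$.

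Put $x=\frac1{k\tau}\sum_{i\le\ell}a_i$, so that $\eta\le x\le Z\wedge\frac\ell k$. The right-hand side of (\ref{eq:major}) equals $k\tau(x-\eta)$. Because $\Psi$ is nondecreasing, the left-hand side is at least
\[
k\tau\big[x\Psi(x\wedge t)+(Z-x)\Psi(x\wedge s)\big].
\]
Hence (\ref{eq:major}) follows from (\ref{eq:w1}).

Substituting the last two parts into (\ref{eq:V2}) gives $V\ge0$.
\end{IEEEproof}

\section{Recovery Algorithm}\label{sec:alg}

\subsection{Recovery From a General Loss}

We return to $J$ levels. Given $\bz\in\RR^N$, form the trial point $\bw$ level by level, using the parameters $k_j$ and $t_j=\lceil tk_j\rceil/k_j$ in level $j$. Evaluate $\br=-\nabla f(\bw)$, and form the search direction $\bg$ level by level. Apart from the gradient, this takes $O(N+m\log m)$ arithmetic operations.

Fix $0<\delta<\theta$, and put
\[
\gamma=\theta-\delta,\qquad M=\Big\lceil\Big(\frac{512\,tm}\gamma\Big)^2\Big\rceil,\qquad
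\Delta_\ell=\frac{16\sqrt t}{\gamma}\,2^{-\ell}\|\nabla f(\bo)\|.
\]
The algorithm starts with $\hat\bc=\bo$ and runs rounds $\ell=0,\dots,L-1$. Round $\ell$ sets $\bz=\hat\bc$ and repeats the following steps $M$ times:
\begin{enumerate}
\item Compute $\bw$ and $\bg$ from $\bz$.
\item If $f(\bw)<f(\hat\bc)$, replace $\hat\bc$ by $\bw$.
\item If $\bg\ne\bo$, replace $\bz$ by $\bz+\Delta_\ell M^{-1/2}\,\bg/\|\bg\|$.
\end{enumerate}
The output is the final $\hat\bc$.

\begin{theorem}\label{thm:main}
Let $t\ge2$, and let $f$ have the block RIP with $\delta_{tk}\le\delta<\sqrt{1-1/t}$. For every model vector $\bc$, with $\epsilon$ as in (\ref{eq:eps}), the output after $L\ge1$ rounds satisfies
\begin{equation}\label{eq:main}
\|\hat\bc-\bc\|\le\frac{16\sqrt t}{\sqrt{1-1/t}-\delta}\,\max\big\{\epsilon,\ 2^{-L}\|\nabla f(\bo)\|\big\}.
\end{equation}
The algorithm uses $O(Lt^2m^2/\gamma^2)$ evaluations of $f$ and $\nabla f$.
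\end{theorem}

Neither the isometry bound nor the constant in (\ref{eq:main}) depends on the number of levels, the budgets or the block lengths. For $t=2$ the hypothesis is $\delta_{2k}<1/\sqrt2$. In that case the output, and every point at which $f$ is evaluated, is a model vector.

\begin{IEEEproof}
Let $S$ be the support of $\bc$, and put $K=2\sqrt t$. We have $\sqrt{(1+\delta)/(1-\delta)}\le(1+\theta)\sqrt t\le K$ and $1-\delta\ge\gamma$. Let $\bw$ be $\bo$ or a trial point. By (\ref{eq:compare}), at all times after $\bw$ has been examined,
\begin{equation}\label{eq:incumbent}
\|\hat\bc-\bc\|\le K\|\bw-\bc\|+2\epsilon/\gamma.
\end{equation}
It therefore suffices to find one accurate trial point.

\emph{Part I: one step.}
Write $E=\|\bc-\bw\|$. Apply Proposition~\ref{prop:sep} in each level, use $t_j\ge t$, and add the resulting inequalities. The union $R$ of the sets obtained is admissible and contains the supports of $\bc$ and $\bw$. By (\ref{eq:grad}) and (\ref{eq:eps}), $\|\br_R-(\bc-\bw)\|\le\delta E+\epsilon$. Hence
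\[
2\inner{\bg}{\bc-\bz}\ge\theta^2E^2-(\delta E+\epsilon)^2.
\]
If $\epsilon\le\gamma E/2$, the right-hand side is at least $\frac\gamma2(2\theta-\frac\gamma2)E^2$. Since $2\theta-\frac\gamma2\ge\frac32\theta>1$, we obtain
\begin{equation}\label{eq:margin}
\inner{\bg}{\bc-\bz}\ge\gamma E^2/4\qquad\text{whenever }\epsilon\le\gamma E/2.
\end{equation}

Next we bound $\|\bg\|$. Let $T$ be the support of $\bw$, and fix a block $i$. If $S\cup T\cup\{i\}$ is admissible, (\ref{eq:grad}) gives $\|\br[i]\|\le2E+\epsilon$. Otherwise $S$ and $T$ are disjoint and of maximal size within the level of $i$. Choose $i'\in S$ in that level, and obtain $\bc'$ from $\bc$ by setting block $i'$ to zero. Both $\|\bc-\bc'\|$ and $\|\bc'-\bw\|$ are at most $E$. The sets $S\cup\{i\}$ and $(S\setminus\{i'\})\cup T\cup\{i\}$ are admissible, so two applications of (\ref{eq:grad}) give $\|\br[i]\|\le4E+\epsilon$.

In level $j$, one of the $k_j+1$ largest blocks of $\bz$ lies outside $S$, so $\tau_1\le\|\bc-\bz\|$. The equation defining $\tau_2$ gives
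\[
(t_j-\tfrac12)k_j\tau_2\le\sum_{i\in I_j\setminus S}\|\bz[i]\|\le\sqrt m\,\|\bc-\bz\|.
\]
Thus $\tau\le\sqrt m\|\bc-\bz\|$ in every level. Together with (\ref{eq:psize}), these estimates imply
\begin{equation}\label{eq:gsize}
\|\bg\|\le m\big(8E+2\epsilon+\|\bc-\bz\|\big).
\end{equation}

\emph{Part II: one round.}
Write $\Delta=\Delta_\ell$. Suppose that $\Delta>0$, that $\|\hat\bc-\bc\|\le\Delta$ at the start of round $\ell$, and that $\epsilon\le\gamma\Delta/(8K)$. We claim that some trial point of this round has $E\le\Delta/(4K)$.

Suppose not. Then $\epsilon\le\gamma E/2$ at every step. As long as $\|\bc-\bz\|\le\Delta$, (\ref{eq:gsize}) gives $\|\bg\|\le m(9+4K)E\le8KmE$. By (\ref{eq:margin}), $\bg\neq\bo$ and
\[
\frac{\inner{\bg}{\bc-\bz}}{\|\bg\|}\ge\frac{\gamma E}{32Km}>\frac{\gamma\Delta}{512\,tm}\ge\frac\Delta{\sqrt M}.
\]
Each step therefore decreases $\|\bc-\bz\|^2$ by more than $\Delta^2/M$. After $M$ steps it would be negative, which proves the claim. By (\ref{eq:incumbent}), from the end of this round onwards,
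\[
\|\hat\bc-\bc\|\le\frac\Delta4+\frac\Delta{4K}\le\Delta_{\ell+1}.
\]

\emph{Part III: all rounds.}
Let $G=\|\nabla f(\bo)\|$, so that $\Delta_\ell=8K2^{-\ell}G/\gamma$. Applying (\ref{eq:grad}) to $\bc$ and $\bo$ gives $\|\bc\|\le(G+\epsilon)/\gamma$. If $\epsilon\ge G$, then (\ref{eq:incumbent}) with $\bw=\bo$ bounds the error by $(2K+2)\epsilon/\gamma$, which implies (\ref{eq:main}).

Otherwise $G>0$ and $\|\bc\|\le\Delta_0$. Let $\ell^*\ge1$ be the number of rounds $\ell<L$ with $\epsilon\le2^{-\ell}G$. By induction, Part II applies to each of these rounds, so the final error is at most $\Delta_{\ell^*}$. Either $\ell^*=L$ or $2^{-\ell^*}G<\epsilon$. In both cases (\ref{eq:main}) follows.
\end{IEEEproof}

\subsection{Linear Samples}

For linear samples we obtain exact recovery, together with robustness to noise and mismodelling.

\begin{corollary}\label{cor:linear}
Let $\bbd$ satisfy $\delta_{2k}\le\delta<1/\sqrt2$ for a model with any number of levels. Let $\by=\bbd\bc_0+\bn$, where $\bc_0$ is arbitrary, and run the algorithm on the loss (\ref{eq:ls}) with $t=2$. Then for every model vector $\bc$,
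\[
\|\hat\bc-\bc_0\|\le\|\bc_0-\bc\|+\frac{32}{1/\sqrt2-\delta}\max\big\{\|\bbd(\bc_0-\bc)+\bn\|,\ 2^{-L}\|\bbd^T\by\|\big\}.
\]
Suppose that $\bc_0$ is a model vector and $\bn=\bo$. Once this bound, with $\bc=\bc_0$, is below the smallest nonzero block norm of $\bc_0$, least squares on the support of $\hat\bc$ returns $\bc_0$ exactly.
\end{corollary}

\begin{IEEEproof}
Here $\nabla f(\bc)=-\bbd^T(\by-\bbd\bc)$, so $\epsilon\le\sqrt2\,\|\by-\bbd\bc\|$. The bound follows from Theorem~\ref{thm:main} and the triangle inequality. Under the last hypothesis, the support of $\hat\bc$ contains that of $\bc_0$. The corresponding columns of $\bbd$ are linearly independent by the RIP.
\end{IEEEproof}

Table~\ref{tab} compares the guarantees of order $2k$.

\begin{table}[h]
\caption{Sufficient bounds on $\delta_{2k}$ for efficient recovery}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Setting & Best earlier bound known to us & Theorem~\ref{thm:main}\\ \hline
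One level, linear samples & $1/\sqrt2$ \cite{CZ14,CL16} & $1/\sqrt2$\\ \hline
$J\ge2$ levels, linear samples & $1/\sqrt{J+2}$ \cite{TG18}; $1/3$ via \cite{GK09} & $1/\sqrt2$\\ \hline
General loss & $1/3$ \cite{AS20} & $1/\sqrt2$ (optimal)\\ \hline
\end{tabular}
\end{table}

\section{Optimality of the Bound}\label{sec:lower}

The examples of \cite{DG09,CZ14,CL16} defeat one particular convex program. We now turn them into a lower bound for all algorithms that learn about $f$ by evaluating it. One level with scalar blocks suffices.

\begin{theorem}\label{thm:lower}
Let $t\ge2$ and $\theta<\delta<1$. There is $\alpha>0$ such that the following holds for all large $k$, with $m=\lceil k/(1-\theta)\rceil$. For each $k$-element set $S\subset\{1,\dots,m\}$, with indicator vector $\bc$, there is a loss $f_S$ on $\RR^m$ with $\delta_{tk}\le\delta$ and $\nabla f_S(\bc)=\bo$. If $S$ is uniformly random, then any randomized algorithm that evaluates $f_S$ and $\nabla f_S$ at no more than $Q$ points has an output $\hat\bc$ with
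\[
\operatorname{Prob}\big(\|\hat\bc-\bc\|\le\tfrac12\|\bc\|\big)\le(Q+1)(m+1)e^{-\alpha^2k}.
\]
\end{theorem}

The evaluation points may be dense and adaptively chosen, and no limit is placed on other computation.

\begin{IEEEproof}
\emph{Part I: the losses.}
Let $q=k/m<\frac12$ and $\sigma^2=k(1-q)$. Let $\mathbf 1$ be the all-ones vector. Then $\bh=(\bc-q\mathbf 1)/\sigma$ is a unit vector whose entries have magnitude at least $q/\sigma$. For every admissible $R$,
\begin{equation}\label{eq:spread}
1-\|\bh_R\|^2\ge\frac{(m-\lceil tk\rceil)q^2}{k(1-q)}\ \longrightarrow\ \frac{1-\theta}{1+\theta}\qquad(k\to\infty),
\end{equation}
where we used $q\to1-\theta$ and $t=1/(1-\theta^2)$.

For $0<\alpha\le\frac17$, let $A=(1-\sqrt2\alpha)^{-1}(1-\alpha/\sqrt2)^{-1}$. Define $\chi$ by $\chi(0)=0$ and $\chi'(y)=A(y_+\wedge1)$. In the variable $\bx=(\bv-q\mathbf 1)/\sigma$, set
\[
P(\bx)=\inner{\bh}{\bx}-\alpha\sqrt{1+\|\bx\|^2},\qquad
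f_S(\bv)=(1+\theta)\sigma^2\Big(\tfrac12\|\bx\|^2-\chi(P(\bx))\Big).
\]
At $\bv=\bc$ we have $\bx=\bh$, $P=1-\sqrt2\alpha$ and $\nabla P=(1-\alpha/\sqrt2)\bh$. The choice of $A$ gives $\nabla f_S(\bc)=\bo$.

Consider any line whose unit direction is supported in an admissible set $R$. Along it, $|P'|\le\|\bh_R\|+\alpha$ and $-\alpha\le P''\le0$. The derivative of $f_S$ along the line is Lipschitz, and its second derivative lies almost everywhere between
\[
(1+\theta)\big(1-A(\|\bh_R\|+\alpha)^2\big)\quad\text{and}\quad(1+\theta)(1+A\alpha).
\]
By (\ref{eq:spread}), we can fix $\alpha$ so small that this range is contained in $[1-\delta,1+\delta]$ for all large $k$. Integrating twice gives (\ref{eq:rip}).

\emph{Part II: the support is hidden.}
Fix $\bx\ne\bo$. If the entries of $\bc$ were independent Bernoulli variables with mean $q$, Hoeffding's inequality would give
\[
\operatorname{Prob}\big(\inner{\bc-q\mathbf 1}{\bx}\ge\alpha\sigma\|\bx\|\big)\le e^{-2\alpha^2\sigma^2}\le e^{-\alpha^2k}.
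\]
The sum of these variables equals its mode $k$ with probability at least $1/(m+1)$. Conditioning on this event gives, for uniformly random $S$,
\begin{equation}\label{eq:hide}
\operatorname{Prob}\big(P(\bx)\ge0\big)\le(m+1)e^{-\alpha^2k}.
\end{equation}
This also holds for $\bx=\bo$, since $P(\bo)<0$.

Near any point with $P<0$, the loss $f_S$ coincides with $f_0(\bv)=\frac{1+\theta}2\|\bv-q\mathbf 1\|^2$, which does not depend on $S$. Fix the random choices of the algorithm and run it on $f_0$. This determines at most $Q$ evaluation points and one output, all independent of $S$. By (\ref{eq:hide}), $P<0$ at all of these points except with probability at most $(Q+1)(m+1)e^{-\alpha^2k}$. In that event the run on $f_S$ is identical, and $P<0$ at its output.

On the other hand, $\|\hat\bc-\bc\|\le\frac12\|\bc\|$ implies that the corresponding $\bx$ satisfies $\|\bx-\bh\|\le1/\sqrt2$. Then $P(\bx)\ge1-1/\sqrt2-2\alpha>0$. The algorithm can therefore succeed only on the exceptional event.
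\end{IEEEproof}

The losses $f_S$ are not quadratic. Theorem~\ref{thm:lower} thus makes no claim about algorithms that are given an explicit matrix $\bbd$.

\section{Conclusion}

We extended the recovery guarantee of Eldar and Mishali, with the sharp constant $1/\sqrt2$ in place of $\sqrt2-1$, to unions with any number of levels and to general differentiable losses. The same argument gives $\sqrt{1-1/t}$ at every order $tk$ with $t\ge2$. A fixed convex penalty cannot achieve this, so we used a relaxation method driven by corrected gradients at block-sparse points. For general losses the bound is a true threshold: polynomially many evaluations suffice below it, and exponentially many are needed above it.

Several questions remain open. We did not optimize the number of steps, which is quadratic in $m$ with a large constant. Orders below $2k$ are not covered, because the trial point would then have too few blocks to represent the signal. Finally, the supports allowed by a multilevel model form a partition matroid, and it would be interesting to know whether $1/\sqrt2$ suffices for every matroid.

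\end{document}
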